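\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\CI}{\mathrm{CI}_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}

\title{The Certified Implicit Delta Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit delta method of Kallus and McInerney obtains a standard error from one regularized refit. Its guarantees are asymptotic and require a smooth, correctly specified model of fixed dimension. We show that four optimizations suffice for an interval that requires none of this. Once a small fraction of the training points is given random weights, the interval covers the median of the fitted evaluation with probability at least $1-\alpha$, at every sample size and for every data distribution, loss, model class, and evaluation. In smooth problems with $o(n/\log n)$ parameters, which may be nonconvex and misspecified, it is asymptotically no longer than the delta-method interval with the sandwich variance. It covers the population value up to the estimator's median bias, a qualification that no interval this short can avoid. In nonsmooth problems it adapts to the learning rate. The results rest on a new inequality: randomly weighted samples from any distribution satisfy Gaussian isoperimetry, with an asymptotically sharp constant, for perturbations made of a small reweighting and a bounded amount of contamination. This gives a finite-sample, dimension-free counterpart of the empirical likelihood theorem that holds for every statistic.
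\end{abstract}

\section{Introduction}

We ask whether a few refits can give an error bar that is valid when nothing is known about the model. Here are three situations in which one would want this. A retailer picks a discount rule by maximizing profit in a past experiment, and reports the share of customers the rule would reach. A hospital fits a risk score with thousands of coefficients and feeds it to a simulator of bed occupancy. An engineer fits a robust regression with a nonconvex loss and reports one coefficient. Each wants to know how much the reported number would move on another data set, and each can afford only a few fits.

The implicit delta method (IDM) of \citet{km} was designed for such a budget. It adds the evaluation to the training objective, refits once, and reads a variance from the response. Its justification, however, is that of the classical delta method, and the examples violate it in three ways: (1) the objective is not smooth, (2) the dimension is large, and (3) the loss is not a correctly specified likelihood. The usual remedies have their own costs. The bootstrap needs many fits and can be inconsistent. Sample splitting gives finite-sample guarantees, but the standard constructions either pay for the dimension of the whole model or describe an estimator trained on a fraction of the data.

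We propose the \emph{certified implicit delta method} (CIDM). It gives random weights to a small fraction of the training points, performs the fit and the IDM refit, and solves one more optimization for each endpoint. We prove that the interval covers the median of the fitted evaluation in finite samples, with independence of the observations as the only statistical assumption. We also prove that this costs nothing to first order in smooth problems, even when the dimension is nearly proportional to the sample size. To our knowledge no earlier method has both properties, with any number of refits.

The main step is a fact about sampling that does not involve learning. Take any property that half of all randomly weighted data sets have. With probability $1-\alpha/2$, the observed data set can be turned into one with that property by a reweighting of the size used in empirical likelihood for a \emph{single} mean, plus a bounded amount of contamination. The random weights are essential, because they let an observation fade in or out continuously.

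\section{Problem Set Up and the Implicit Delta Method}

We observe independent $Z_1,\dots,Z_n$ in a Polish space $\Zc$. They need not be identically distributed, so fixed designs are included. The model is indexed by an arbitrary subset $\Theta$ of a real vector space. For each $\theta$, the function $\ell_\theta:\Zc\to\RR$ is a log likelihood or any other negative loss. Given a penalty $\pen:\Theta\to\RR$, an evaluation $\psi:\Theta\to\RR$, and weights $w_i\in[0,1]$, we set
\begin{align*}
\text{Model fitting:}\quad&\hat\theta_n\in\argmax_{\theta\in\Theta}L(\theta),\qquad L(\theta)=\sum_{i=1}^nw_i\ell_\theta(Z_i)-\pen(\theta),\\
\text{Evaluation:}\quad&\hat\psi_n=\psi(\hat\theta_n).
\end{align*}
We assume throughout that the fits we refer to exist and that $\hat\psi_n$ is a Borel function of the data and weights. Lower bounds on probabilities refer to inner probability if the event is not measurable.

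IDM uses $w_i\equiv1$. For some $\lambda>0$ it computes
\begin{equation}\label{eq:refit}
\hat\theta_n(\lambda)\in\argmax_{\theta\in\Theta}\,\{L(\theta)+\lambda\psi(\theta)\}
\end{equation}
and estimates the variance of $\hat\psi_n$ by $\{\psi(\hat\theta_n(\lambda))-\hat\psi_n\}/\lambda$. For identically distributed data, let $\theta_0$ maximize $\E\ell_\theta(Z)$ and let $\psi_0=\psi(\theta_0)$. When the derivatives exist, write
\[
H(\theta)=-\E\nabla^2\ell_\theta(Z),\qquad \Sigma(\theta)=\E\nabla\ell_\theta(Z)\nabla\ell_\theta(Z)^\top .
\]
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix $\alpha\in(0,1)$ and put $\zeta=\Phi^{-1}(1-\alpha/2)$. The delta-method interval is
\begin{equation}\label{eq:delta}
\bigl[\hat\psi_n\pm\zeta\sqrt{V_0/n}\bigr],\qquad
V_0=\nabla\psi(\theta_0)^\top H(\theta_0)^{-1}\Sigma(\theta_0)H(\theta_0)^{-1}\nabla\psi(\theta_0).
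\end{equation}
\citet{km} prove that IDM recovers \eqref{eq:delta} asymptotically in regular likelihood models, where $\Sigma(\theta_0)=H(\theta_0)$. They caution against using it with small samples or unstable optima. They leave open nonparametric models, constrained models, and general $M$-estimation.

In this generality we must say what an error bar should cover. Sampling uncertainty is the spread of $\hat\psi_n$ around the center of its own distribution, so we target a median of $\hat\psi_n$. For any number $t$, define the median bias as in \citet{hulc}:
\[
\Delta(t)=\Bigl(\tfrac12-\min\bigl\{\PP(\hat\psi_n\ge t),\,\PP(\hat\psi_n\le t)\bigr\}\Bigr)_+ .
\]
The medians are the $t$ with $\Delta(t)=0$. Whenever $\hat\psi_n$ is asymptotically normal around $\psi_0$, as the delta method requires, we have $\Delta(\psi_0)\to0$.

\section{The Certified Implicit Delta Method}

We first choose the weights. Fix $\eps\in(0,1/4]$. Independently of the data, \emph{mark} each index independently with probability $\eps$, and let $M$ be the set of marked indices. Draw independent $U_i\sim\mathrm{Uniform}(0,1)$ for $i\in M$, and set $U_i=1$ otherwise. The weights are
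\begin{equation}\label{eq:weights}
w_i=\omega(U_i),\qquad \omega(u)=\min\Bigl\{1,\frac{(u-\eps)_+}{1-2\eps}\Bigr\}.
\end{equation}
Unmarked points keep weight one, and $\bar w:=\E w_i=1-\eps/2$. In a classical problem these weights multiply the asymptotic variance by $\E w_i^2/\bar w^2\le1/\bar w$, so they are nearly free for small $\eps$. We call $D=(Z_i,U_i)_{i\le n}$ the weighted data set and write $\nu_D(g)=\sum_iw_ig(Z_i)$. All probabilities, including those defining $\Delta$, are over $D$.

For $g:\Zc\to\RR$, define the \emph{margin}
\begin{equation}\label{eq:margin}
S(g)=r\Bigl(\frac1\eps\sum_{i\in M}g(Z_i)^2\Bigr)^{1/2}+K\|g\|_\infty ,
\end{equation}
where
\begin{equation}\label{eq:constants}
r=\frac{(\zeta+4\eps)e^{2\eps}}{1-2\eps},\qquad
K=\frac{5r^2}{\eps^3}\Bigl\{(\zeta+1)^2+2\log\frac1\eps\Bigr\}.
\end{equation}
The first term of \eqref{eq:margin} is $r$ standard errors of a sum, estimated from the marked points, and $r\to\zeta$ as $\eps\to0$. The second is the effect of $K$ worst-case observations. Neither constant depends on $n$ or on the problem. The neighborhood of $D$ is
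\[
\Nc(D)=\bigl\{D'\in(\Zc\times[0,1])^n:\ |\nu_{D'}(g)-\nu_D(g)|\le S(g)\text{ for every }g\bigr\}.
\]

Our first result says that this small neighborhood reaches every event of moderate probability.

\begin{theorem}\label{thm:iso}
Let $A\subseteq(\Zc\times[0,1])^n$ be Borel, let $p\in[1/4,3/4]$, and suppose that $\PP(D\in A)\ge p$. Then
\[
\PP\bigl(\Nc(D)\cap A\ne\emptyset\bigr)\ \ge\ \Phi\bigl(\Phi^{-1}(p)+\zeta\bigr).
\]
Consequently, for every Borel statistic $T$ and every median $m$ of $T(D)$,
\begin{equation}\label{eq:range}
\PP\Bigl(\inf_{D'\in\Nc(D)}T(D')\le m\le\sup_{D'\in\Nc(D)}T(D')\Bigr)\ge1-\alpha .
\end{equation}
\end{theorem}

The first bound is that of the Gaussian isoperimetric inequality, although the data may be discrete, heavy tailed, or infinite dimensional. The radius is sharp as $\eps\to0$. Indeed, take identically distributed data and $A=\{\nu_D(g)\ge0\}$ for a bounded, centered, nondegenerate $g$. The central limit theorem then rules out every $r<\zeta(\E w_i^2)^{1/2}$, whatever the constant $K$.

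In \eqref{eq:range}, $T$ may be the output of any training pipeline that accepts weights, such as stochastic gradient descent on a neural network with a fixed seed. Computing that range, however, means searching over data sets and retraining on each. We now use the IDM refit to replace this search with a search over models.

Say that $\vartheta$ \emph{beats} $\theta$ if
\[
L(\vartheta)-L(\theta)>S(\ell_\vartheta-\ell_\theta).
\]
This is essentially a paired $z$-test on the training data, with no correction for the size of the model. Let $v=\hat\theta_n(\lambda)-\hat\theta_n$ be the displacement produced by \eqref{eq:refit}. We test each candidate against at most three challengers and report the range of the evaluation over the survivors:
\begin{equation}\label{eq:cidm}
\begin{gathered}
\hat\Theta_n=\bigl\{\theta\in\Theta:\ \text{no element of }\{\hat\theta_n,\ \theta-v,\ \theta+v\}\cap\Theta\text{ beats }\theta\bigr\},\\
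\CI=\Bigl[\inf_{\theta\in\hat\Theta_n}\psi(\theta),\ \sup_{\theta\in\hat\Theta_n}\psi(\theta)\Bigr].
\end{gathered}
\end{equation}
Nothing beats $\hat\theta_n$, so $\CI$ contains $\hat\psi_n$.

\begin{theorem}\label{thm:cover}
For every $n$, every distribution of independent observations, every $\Theta$, $\ell$, $\pen$, $\psi$, and $\lambda$, and every $t\in\RR$,
\[
\PP(t\in\CI)\ge1-\alpha-4\Delta(t).
\]
In particular, $\CI$ covers each median of $\hat\psi_n$ with probability at least $1-\alpha$.
\end{theorem}

The theorem requires no convexity, smoothness, identifiability, stability, or bound on complexity. It may seem odd that the challengers can be fitted on the same data that judge them. The explanation is that we do not claim $\theta_0\in\hat\Theta_n$, which is typically false in high dimensions. We only need one survivor whose evaluation is at least the median and one whose evaluation is at most the median. Theorem~\ref{thm:iso} supplies both, as fits to neighboring data sets.

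Our next result shows that in smooth problems the guarantee costs no length. Write $\Ec(\theta)=\E[\ell_{\theta_0}(Z)-\ell_\theta(Z)]$ for the excess risk and $G=\sup_{z,\theta}\|\nabla\ell_\theta(z)\|$. The problem, $\eps$, and $\lambda$ may all change with $n$, while $\alpha$ and the constants $c,C>0$ are fixed.

\begin{theorem}\label{thm:length}
Let the observations be identically distributed and let $\pen=0$. Suppose that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Theta\subset\RR^d$ is convex, has diameter at most $C$, and contains the ball of radius $c$ around $\theta_0$, and $\Ec(\theta)\ge c\|\theta-\theta_0\|^2$ on $\Theta$;
\item $\nabla\ell_\theta(z)$ and $\nabla^2\ell_\theta(z)$ exist and are $n^C$-Lipschitz in $\theta$, and for all $\theta$ and unit vectors $e$,
\[
\E\exp\{(e^\top\nabla\ell_\theta(Z))^2/C\}\le2,\qquad \E\exp\{|e^\top\nabla^2\ell_\theta(Z)e|/C\}\le2;
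\]
\item $H$, $\Sigma$, and $\nabla\psi$ are $C$-Lipschitz on $\Theta$, and $\|\nabla\psi(\theta_0)\|\le C$.
\end{enumerate}
If $d\log n=o(\eps n)$, $KG=o(\sqrt n)$, and $\lambda=o(\sqrt n)$, then
\[
\sup_{t\in\CI}|t-\hat\psi_n|\le\frac{r}{\bar w}\sqrt{\frac{V_0}{n}}+o_p(n^{-1/2}).
\]
In particular, if $G=O(\sqrt d)$ and $d=o(n/\log n)$, then the choices $\lambda=1$ and $\eps=(d\log n/n)^{1/8}$ give
\[
\CI\subseteq\Bigl[\hat\psi_n\pm\bigl\{\zeta\sqrt{V_0/n}+o_p(n^{-1/2})\bigr\}\Bigr].
\]
\end{theorem}

The objective may have many local maxima. The variance is the sandwich variance, although no matrix is ever formed. The two kinds of challenger play different roles. Comparison with $\hat\theta_n$ confines the survivors to a ball of radius $O_p(n^{-1/2})$, whatever the dimension. Comparison with $\theta\pm v$ is then a finite-difference version of Neyman's efficient score test \citep{neyman}, with IDM supplying the direction.

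As an example, take $\ell_\theta(x,y)=h(y,x^\top\theta)$, where $h$ has three bounded derivatives in its second argument and the features are sub-Gaussian with $\|x\|=O(\sqrt d)$. Then (ii), the conditions on $H$ and $\Sigma$, and the bound on $G$ all hold.

\begin{remark}[Covering the Population Value]
Suppose that some rescaling of $\hat\psi_n-\psi_0$ converges to a symmetric law with no atom at zero. Then $\Delta(\psi_0)\to0$, so $\CI$ is asymptotically valid for $\psi_0$. Neither the rate nor the limit needs to be known.

Symmetry can also give a finite-sample statement. Let $Y_i=x_i^\top\theta_0+\xi_i$ with fixed $x_i$ and independent symmetric errors. Take $\Theta=\RR^d$, $\pen=0$, a linear $\psi$, and $\ell_\theta=-h(y-x^\top\theta)$ for an even, possibly nonconvex $h$. Flipping all the errors reflects the set of maximizers around $\theta_0$. Hence $\Delta(\psi_0)$ is at most half the probability that the maximizer is not unique, in any dimension and under any heteroskedasticity.
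\end{remark}

\begin{remark}[Unbounded Losses]
Theorem~\ref{thm:cover} allows an infinite margin, but the interval is then uninformative. Suppose a known Borel set $\Zc_0$ contains the whole sample with probability at least $1-\gamma$, where $\gamma\le1/4$. Then the supremum in \eqref{eq:margin} may be taken over $\Zc_0$ only, and the coverage of a median remains at least $1-\alpha-5\gamma$. To see this, intersect the events in the proof of Theorem~\ref{thm:cover} with the event that all observations lie in $\Zc_0$, and apply the definition of $\Nc(D)$ to $g1_{\Zc_0}$.
\end{remark}

\subsection{Handling Non-differentiable Losses and Nonparametric Models}

Theorem~\ref{thm:cover} already applies to these problems, so only the length is in question. We show that every survivor obeys the usual local complexity bound for empirical risk minimization. Let $\sigma_i$ be independent random signs, and assume that the suprema involved are measurable.

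\begin{theorem}\label{thm:rate}
Let the observations be identically distributed, $\pen=0$, $|\ell_\theta|\le1$, and $\eps$ fixed. Suppose that for some $\gamma\in(0,1)$ and some sequence $e_n\ge1/n$,
\[
\E\sup_{\theta:\,\Ec(\theta)\le te_n}\Bigl|\sum_{i=1}^n\sigma_i(\ell_\theta-\ell_{\theta_0})(Z_i)\Bigr|\le t^\gamma ne_n\qquad\text{for all }t\ge1 .
\]
Then $\sup_{\theta\in\hat\Theta_n}\Ec(\theta)=O_p(e_n)$.
\end{theorem}

Consider the cube-root problems of \citet{kp}, such as fitting a threshold rule by its empirical reward. When $\Ec$ grows quadratically, the expectation above is of order $\sqrt n(te_n)^{1/4}$, so we may take $e_n\asymp n^{-2/3}$. For Lipschitz $\psi$, the interval then has length $O_p(n^{-1/3})$. The method does not need to be told which regime it is in.

\subsection{Implementation}

Algorithm~\ref{alg:cidm} lists the four optimizations. Checking whether a candidate lies in $\hat\Theta_n$ takes three passes over the data and a bound on the supremum norms. Any upper bound on those norms preserves coverage, and the bound $G\|\vartheta-\theta\|$ also preserves Theorem~\ref{thm:length}.

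Coverage does not depend on how accurately $v$ is computed. If the first fit is only guaranteed to be within $\eta$ of the maximum on every data set, it suffices to add $\eta$ to the margin. The endpoint problems may be replaced by any relaxation. For example, moving the constraints into the objective with nonnegative multipliers turns each of them into a regularized training run.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Data, criterion $\ell$, penalty $\pen$, evaluation $\psi$, scalars $\alpha,\eps,\lambda$}
Draw marks and weights as in \eqref{eq:weights}\;
$\hat\theta_n\gets\argmax_\theta L(\theta)$\tcp*{fit}
$v\gets\argmax_\theta\{L(\theta)+\lambda\psi(\theta)\}-\hat\theta_n$\tcp*{IDM refit}
\KwRet $[\inf_{\hat\Theta_n}\psi,\ \sup_{\hat\Theta_n}\psi]$, with $\hat\Theta_n$ as in \eqref{eq:cidm}\tcp*{two endpoints}
\caption{Certified implicit delta method (CIDM)}\label{alg:cidm}
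\end{algorithm}

The constants \eqref{eq:constants} achieve the sharp radius at the price of a very large $K$, about $4\times10^6$ at $\alpha=\eps=0.05$. The following calibration makes the opposite trade.

\begin{theorem}\label{thm:moderate}
Replace \eqref{eq:constants} by
\[
r=\frac{\sqrt{5\log(4/\alpha)}}{1-2\eps},\qquad K=\frac{12\log(4/\alpha)}{\eps(1-2\eps)} .
\]
Then $\PP(\Nc(D)\cap A\neq\emptyset)\ge1-\alpha/\{4\PP(D\in A)\}$ for every Borel $A$ of positive probability. Consequently \eqref{eq:range} holds, and $\CI$ covers each median of $\hat\psi_n$ with probability at least $1-\alpha$.
\end{theorem}

At $\alpha=0.05$ and $\eps=0.1$ this gives $r<5.9$ and $K<660$.

\section{Other Approaches and Related Work}

\paragraph{Resampling}
The bootstrap and the infinitesimal jackknife \citep{giordano} are usually justified by approximate linearity of the estimator. The bootstrap fails for cube-root estimators \citep{abrevaya}, and the repair of \citet{cjn} uses an estimate of the population Hessian. Random weights also appear in the weighted likelihood bootstrap \citep{newton}, where many draws simulate a distribution. We draw them once, in order to change the geometry of the sample space.

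\paragraph{Sample Splitting}
Universal inference \citep{universal} and its extension to $M$-estimation by \citet{tk} keep the parameters that an independently trained challenger does not beat. The set \eqref{eq:cidm} has the same form. Their sets cover all of $\theta_0$, so projecting them through $\psi$ gives length of order $\sqrt{d/n}$ in regular problems.

The idea of basing inference on median bias alone comes from the HulC \citep{hulc}, the closest earlier method in aim. It takes the range of fits on about $\log_2(2/\alpha)$ disjoint batches, needs no global optimization, and covers the median of a \emph{batch} estimator. At the 95\% level it is about 50\% longer than the Wald interval, which \citet{paul} reduce to about 25\%. When $d\gg\sqrt n$, the batch median can lie many standard errors from the full-sample median.

\paragraph{Empirical Likelihood}
The range of a smooth statistic over a divergence ball calibrated by $\chi^2_1$ is an asymptotic confidence interval \citep{owen,dgn}. For functionals that are only directionally differentiable, the limit at the true value changes \citep{namkoong}. Inequality \eqref{eq:range} shows that a ball of essentially this radius is valid for the median of every statistic at every sample size, once random weights and bounded contamination are allowed.

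\paragraph{Isoperimetry}
The Gaussian inequality is due to \citet{st} and \citet{borell}. We use the functional form and the tensorization argument of \citet{bobkov}. Enlargement by the sum of an $\ell_2$ ball and an $\ell_1$ ball goes back to \citet{talagrand}. \citet{bl} derived such concentration from a Poincar\'e inequality, and \citet{maurey} derived it from infimum convolutions, which we use for Theorem~\ref{thm:moderate}. We add two things. Random weights give \emph{every} distribution a nearly sharp Poincar\'e inequality, and a bounded $\ell_1$ allowance upgrades that inequality to the Gaussian profile.

\section{Counterexamples}

CIDM departs from the classical recipe in three ways: it randomizes the weights, it includes a worst-case term, and it targets the median. None of these can simply be dropped.

\begin{theorem}\label{thm:necessary}
Fix $\alpha$ and $\eps$, and let $\lambda=1$.
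\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If CIDM is run with $w_i\equiv1$, there is a problem with bounded loss in which its coverage of the median tends to zero.
\item If CIDM is run with $K=0$, there is a sequence of one-dimensional problems with bounded loss in which its coverage of any median is at most $1-1/e+o(1)$.
\item For $2\le d\le n$ there are a loss, an evaluation, and a finite family of distributions that satisfy (i)--(iii) of Theorem~\ref{thm:length} with absolute constants, $G\le\sqrt d+1$, and $V_0=1$, with the following property. Any interval that covers $\psi_0$ with probability at least $1-\alpha$ under each distribution has, under one of them, length at least $(d-1)/(32n)$ with probability at least $1-2\alpha-e^{-(d-1)/32}$.
\end{enumerate}
\end{theorem}

By part (c), when $\alpha<1/2$ and $\sqrt n\ll d\ll n/\log n$, no method can have the length in Theorem~\ref{thm:length} and always cover $\psi_0$. The $d/n$ barrier is known in Gaussian models \citep{kz}. We include a short proof for bounded data.

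\section{Discussion, Limitations, and Conclusions}

A constant number of optimizations can certify the sampling uncertainty of any evaluation of any penalized empirical risk minimizer trained with the weights \eqref{eq:weights}. The guarantee holds in finite samples and covers the constrained, nonparametric, and misspecified problems left open by \citet{km}. In smooth problems the interval has the delta-method length.

Several limitations remain. The endpoint problems can be nonconvex even when training is convex, and they must be solved globally or relaxed, since a local solver may return too short an interval. For training procedures with no bound on their optimization error, we only have the expensive interval \eqref{eq:range}. Outside the setting of Theorem~\ref{thm:length}, including for overparametrized networks, the interval is valid but may be conservative. Finally, we have not optimized the constants or tested the method empirically. Finding the best trade-off between $r$ and $K$ is the most useful next step.

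\clearpage
\appendix
\begin{center}\LARGE\bf Supplementary Materials\end{center}

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:iso}}

On $\Omega=\Zc\times[0,1]$ define the pseudometric
\[
\rho\bigl((z,u),(z',u')\bigr)=\begin{cases}|u-u'|,&z=z',\\ u+u',&z\ne z'.\end{cases}
\]
This is the path distance on a star with one unit ray for each $z$, the rays being joined at $u=0$. It is at most $2$, and it is lower semicontinuous in the product topology. Since $\omega(0)=0$ and $\omega$ is $(1-2\eps)^{-1}$-Lipschitz, every $g$ satisfies
\begin{equation}\label{eq:onepoint}
|\omega(u')g(z')-\omega(u)g(z)|\le\frac{\|g\|_\infty}{1-2\eps}\,\rho\bigl((z,u),(z',u')\bigr).
\end{equation}

For Borel $f:\Omega^n\to\RR$ that is $\rho$-Lipschitz in each coordinate, put
\[
\Gamma_if=\frac1\eps1\{u_i<1\}\Bigl(\frac{\partial f}{\partial u_i}\Bigr)^2,\qquad \Gamma f=\sum_{i=1}^n\Gamma_if .
\]
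These are defined almost surely at $D$. We write $\E f$ for $\E f(D)$. Let $\Ic=\varphi\circ\Phi^{-1}$. This function is concave on $[0,1]$, vanishes at both ends, and satisfies $\Ic''=-1/\Ic$. Call a Borel $f:\Omega^n\to(0,1)$ \emph{tame} if $\log f$ and $\log(1-f)$ are both $\eps$-Lipschitz for $\rho$ in each coordinate.

\begin{lemma}\label{lem:bobkov}
Every tame $f$ satisfies $\Ic(\E f)\le\E\sqrt{\Ic(f)^2+e^{3\eps}\,\Gamma f}$.
\end{lemma}

\begin{proof}
First let $n=1$. The value $f_0=f(z,0)$ does not depend on $z$. By Cauchy--Schwarz, $(f(z,u)-f_0)^2\le\int_0^1(\partial_sf(z,s))^2ds$ for all $u\in[0,1]$. The variable $U_1$ is independent of $Z_1$ and has density $\eps$ on $(0,1)$. Hence
\begin{equation}\label{eq:poincare}
\Var f\le\E(f-f_0)^2\le\E\Gamma f .
\end{equation}

Let $J=[\inf f,\sup f]$. For $x,y\in J$, tameness gives $x\le e^{2\eps}y$ and $1-x\le e^{2\eps}(1-y)$. In particular $J\subset(0,1)$. By concavity, $\Ic(x)/x$ is nonincreasing and $\Ic(x)/(1-x)$ is nondecreasing. Using the first fact when $x\ge y$ and the second when $x\le y$, we get $\Ic(x)\le e^{2\eps}\Ic(y)$. Thus $\Ic(f)\le e^{2\eps}\Ic_*$, where $\Ic_*=\min_J\Ic>0$.

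Taylor's theorem at $\E f$, together with \eqref{eq:poincare}, gives
\begin{equation}\label{eq:taylor}
\Ic(\E f)\le\E\Ic(f)+\frac{\Var f}{2\Ic_*}\le\E\Bigl[\Ic(f)+\frac{\Gamma f}{2\Ic_*}\Bigr].
\end{equation}
Tameness gives $|\partial_uf|\le\eps\min(f,1-f)$, and concavity gives $\min(f,1-f)\le\sqrt{\pi/2}\,\Ic(f)$. Hence $\Gamma f\le(\pi\eps/2)\Ic(f)^2$, and
\[
\Bigl(\Ic(f)+\frac{\Gamma f}{2\Ic_*}\Bigr)^2-\Ic(f)^2
=\Bigl(\frac{\Ic(f)}{\Ic_*}+\frac{\Gamma f}{4\Ic_*^2}\Bigr)\Gamma f
\le\Bigl(e^{2\eps}+\frac{\pi\eps}{8}e^{4\eps}\Bigr)\Gamma f\le e^{3\eps}\Gamma f .
\]
The last step uses $\pi e^{2\eps}/8<1$ for $\eps\le1/4$. With \eqref{eq:taylor}, this proves the case $n=1$.

For the induction step, let $\E'$ integrate out the first $n-1$ coordinates, and put $\bar f=\E'f$. The inequalities $f(x)\le e^{\eps\rho}f(x')$ and $1-f(x)\le e^{\eps\rho}(1-f(x'))$ survive integration, so $\bar f$ is tame. Fubini's theorem and dominated convergence give $\sqrt{\Gamma_n\bar f}\le\E'\sqrt{\Gamma_nf}$ almost surely. Put $B=(\Ic(f)^2+e^{3\eps}\sum_{i<n}\Gamma_if)^{1/2}$. The induction hypothesis gives $\Ic(\bar f)\le\E'B$. By the case $n=1$ and convexity of the Euclidean norm,
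\[
\Ic(\E f)\le\E\sqrt{(\E'B)^2+e^{3\eps}\bigl(\E'\sqrt{\Gamma_nf}\bigr)^2}\le\E\sqrt{B^2+e^{3\eps}\Gamma_nf}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Define
\[
R=(\zeta+4\eps)e^{2\eps},\quad b=\sqrt{(\zeta+1)^2+2\log(1/\eps)},\quad q=\Phi(-b),\quad\tau=\frac\eps b,\quad\kappa=\frac{2Rb^2}{\eps^3}.
\]
Since $b\ge1$, we have $\tau\le\eps\le R$ and $q\le\varphi(b)=\eps\varphi(\zeta+1)$. By inner regularity, choose a compact $A_0\subseteq A$ with $\PP(D\in A_0)\ge p-q/4$.

\emph{Step 1: a distance to $A_0$.} For $x\in[0,\infty)^n$ let
\[
N(x)=\inf\bigl\{\sqrt\eps\,\|a\|_2+\|a'\|_1/\kappa:\ a,a'\in[0,\infty)^n,\ x\le a+a'\bigr\}.
\]
This function is monotone, subadditive, and continuous. Let $\boldsymbol\rho(D,D')$ be the vector of coordinatewise distances, and set
\[
F(D)=\min\Bigl\{R,\ \min_{D'\in A_0}N(\boldsymbol\rho(D,D'))\Bigr\}.
\]
Since $A_0$ is compact, the inner minimum is attained and $F$ is lower semicontinuous, hence Borel. The triangle inequality gives $|F(D)-F(D')|\le N(\boldsymbol\rho(D,D'))$. It follows that $F$ is $\kappa^{-1}$-Lipschitz in each coordinate. It also follows that $F$ is $\sqrt\eps$-Lipschitz in $(u_1,\dots,u_n)$ for the Euclidean norm. Given the observations and $M$, the vector $(U_i)_{i\in M}$ is uniform on a cube. Rademacher's theorem therefore gives $\Gamma F\le1$ almost surely.

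\emph{Step 2: the distance is usually less than $R$.} For $s\in[0,R]$, let $f_s=\Phi((s-F)/\tau)$ and $h(s)=\E f_s$. The Mills ratio bound $\varphi(x)/\Phi(x)\le|x|+1$ shows that $\log f_s$ and $\log(1-f_s)$ are Lipschitz in each coordinate, with constant at most
\[
\frac{R/\tau+1}{\tau\kappa}\le\frac{2R}{\tau^2\kappa}=\eps .
\]
So $f_s$ is tame. Moreover, $\Gamma f_s\le\Ic(f_s)^2/\tau^2$ and $h'(s)=\E\Ic(f_s)/\tau$. Lemma~\ref{lem:bobkov} yields
\[
\Ic(h(s))\le\sqrt{\tau^2+e^{3\eps}}\;h'(s)\le e^{2\eps}h'(s).
\]
In other words, $(\Phi^{-1}\circ h)'\ge e^{-2\eps}$. Integrating over $[\eps,R-\eps]$ gives
\begin{equation}\label{eq:growth}
\Phi^{-1}(h(R-\eps))\ge\Phi^{-1}(h(\eps))+\zeta+2\eps .
\end{equation}

Put $x_p=\Phi^{-1}(p)$, so that $|x_p|+\eps<1$. On $A_0$ we have $f_\eps=\Phi(b)=1-q$. Since $p\le3/4$ and $q\le\eps\varphi(1)$,
\[
h(\eps)\ge(p-q/4)(1-q)\ge p-q\ge\Phi(x_p-\eps).
\]
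On $\{F=R\}$ we have $f_{R-\eps}=q$. Using \eqref{eq:growth},
\[
\PP(F<R)+q\ge h(R-\eps)\ge\Phi(x_p+\zeta+\eps)\ge\Phi(x_p+\zeta)+\eps\varphi(\zeta+1).
\]
Therefore $\PP(F<R)\ge\Phi(x_p+\zeta)$.

\emph{Step 3: from distance to weights.} Suppose that $F(D)<R$. Then there are $D'\in A_0$ and $a,a'\ge0$ whose coordinate distances satisfy $\rho_i\le a_i+a_i'$, with $\|a\|_2\le R/\sqrt\eps$ and $\|a'\|_1\le R\kappa$. We show that $D'\in\Nc(D)$. It suffices to consider bounded $g$. Put $\delta_i=(1-2\eps)|w_i'g(Z_i')-w_ig(Z_i)|$. There are four cases.
\begin{itemize}[itemsep=0pt]
\item Suppose $\rho_i\ge\eps$. Either $a_i'\ge\rho_i/2$, or $a_i\ge\rho_i/2\ge\eps/2$. In both cases $\rho_i\le2a_i'+4a_i^2/\eps$. So \eqref{eq:onepoint} gives $\delta_i\le(2a_i'+4a_i^2/\eps)\|g\|_\infty$.
\item Suppose $\rho_i<\eps$ and $Z_i\ne Z_i'$. Then $U_i,U_i'<\eps$, both weights are zero, and $\delta_i=0$.
\item Suppose $\rho_i<\eps$, $Z_i=Z_i'$, and $i\notin M$. Then $U_i,U_i'>1-\eps$, both weights are one, and $\delta_i=0$.
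\item Suppose $\rho_i<\eps$, $Z_i=Z_i'$, and $i\in M$. Then $\delta_i\le a_i|g(Z_i)|+a_i'\|g\|_\infty$.
\end{itemize}
Summing and applying Cauchy--Schwarz,
\[
(1-2\eps)|\nu_{D'}(g)-\nu_D(g)|\le R\Bigl(\frac1\eps\sum_{i\in M}g(Z_i)^2\Bigr)^{1/2}+\Bigl(2R\kappa+\frac{4R^2}{\eps^2}\Bigr)\|g\|_\infty .
\]
Now $R=(1-2\eps)r$, and $2R\kappa+4R^2/\eps^2\le5R^2b^2/\eps^3\le(1-2\eps)K$. Hence $D'\in\Nc(D)$, which proves the first claim.

For \eqref{eq:range}, apply the first claim with $p=1/2$ to $\{T\ge m\}$ and to $\{T\le m\}$. Each application fails with probability at most $1-\Phi(\zeta)=\alpha/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

\begin{proof}
Let $D'\in\Nc(D)$, and let $L'$ and $\theta'$ be its objective and its fit. For any $\vartheta\in\Theta$ we have $L'(\vartheta)\le L'(\theta')$. The penalty is the same in $L$ and $L'$, so
\[
L(\vartheta)-L(\theta')\le(\nu_D-\nu_{D'})(\ell_\vartheta-\ell_{\theta'})\le S(\ell_\vartheta-\ell_{\theta'}).
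\]
Thus no element of $\Theta$ beats $\theta'$. In particular $\theta'\in\hat\Theta_n$, however the challengers depend on $D$. It follows that $t\in\CI$ whenever $\Nc(D)$ meets both $\{\hat\psi_n\ge t\}$ and $\{\hat\psi_n\le t\}$.

If $\Delta(t)>1/4$ there is nothing to prove. Otherwise, apply Theorem~\ref{thm:iso} to both events with $p=1/2-\Delta(t)$. This gives
\[
\PP(t\in\CI)\ge2\Phi\bigl(\Phi^{-1}(p)+\zeta\bigr)-1 .
\]
The right side equals $1-\alpha$ at $p=1/2$. On $[1/4,1/2]$, its derivative in $p$ is at most $2\varphi(0)/\varphi(\Phi^{-1}(1/4))<4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:length}}

\begin{proof}
Remainders are in Euclidean or operator norm. Write $H_0=H(\theta_0)$, $\Sigma_0=\Sigma(\theta_0)$, and $a=\nabla\psi(\theta_0)$. By (ii), $H$ and $\Sigma$ are bounded. By (i), $H_0\succeq2cI$. Also, $r$ is bounded and $\bar w\ge7/8$.

\emph{Step 1: uniform convergence.} Let $\hat\Sigma(\theta)=(\eps n)^{-1}\sum_{i\in M}\nabla\ell_\theta(Z_i)\nabla\ell_\theta(Z_i)^\top$. We claim that, uniformly on $\Theta$,
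\begin{equation}\label{eq:uniform}
\tfrac1n\nabla L=-\bar w\nabla\Ec+o_p(1),\qquad\tfrac1n\nabla^2L=-\bar wH+o_p(1),\qquad\hat\Sigma=\Sigma+o_p(1).
\end{equation}
We use a net argument, as in \citet{mei}. Fix $\theta$, a unit vector $e$, and $\eta>0$. Apply $e$ to each quantity, as a linear form in the first case and a quadratic form in the other two. By (ii) and Bernstein's inequality, the first two deviate from their means by more than $\eta$ with probability at most $2e^{-c_\eta n}$. Conditionally on $M$, the average of $(e^\top\nabla\ell_\theta(Z_i))^2$ over $M$ does so with probability at most $2e^{-c_\eta|M|}$. Moreover, $|M|/(\eps n)\to_p1$.

Take a union bound over a $1/4$-net of the unit sphere and an $n^{-C-2}$-net of $\Theta$. The number of pairs has logarithm $O(d\log n)=o(\eps n)$. The sphere net controls norms up to a factor of two. The Lipschitz bounds in (ii), together with $G=o(\sqrt n)$, extend the result from the net to $\Theta$. This proves \eqref{eq:uniform}.

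Integrating the gradient along a segment and using Jensen's inequality, we get, for $\theta,\theta+x\in\Theta$,
\begin{equation}\label{eq:Sbound}
S(\ell_{\theta+x}-\ell_\theta)\le r\Bigl(n\int_0^1x^\top\hat\Sigma(\theta+sx)x\,ds\Bigr)^{1/2}+KG\|x\|=O_p(\sqrt n)\|x\|,
\end{equation}
uniformly in $\theta$ and $x$.

\emph{Step 2: localization.} Since $\Theta$ is convex and bounded, \eqref{eq:uniform} gives $L(\theta)-L(\theta_0)=-n\bar w\Ec(\theta)+o_p(n)$ uniformly. By \eqref{eq:Sbound}, each $\theta\in\hat\Theta_n$ has $L(\theta)\ge L(\hat\theta_n)-O_p(\sqrt n)\ge L(\theta_0)-O_p(\sqrt n)$. Also $L(\hat\theta_n(\lambda))\ge L(\theta_0)-O(\lambda)$. By (i), the set $\hat\Theta_n$ and the point $\hat\theta_n(\lambda)$ lie within $o_p(1)$ of $\theta_0$. So do the points $\theta\pm v$ for $\theta\in\hat\Theta_n$.

With probability tending to one, all these points are interior to $\Theta$, and $\nabla L(\hat\theta_n)=0$. Uniformly on their convex hull, \eqref{eq:uniform} and (iii) give
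\[
\tfrac1n\nabla^2L=-\bar wH_0+o_p(1),\qquad\hat\Sigma=\Sigma_0+o_p(1),\qquad\nabla\psi=a+o_p(1).
\]
For $\theta\in\hat\Theta_n$, put $u=\theta-\hat\theta_n$. Since $\hat\theta_n$ does not beat $\theta$, Taylor's theorem and \eqref{eq:Sbound} give
\[
(\bar wc-o_p(1))\,n\|u\|^2\le L(\hat\theta_n)-L(\theta)\le O_p(\sqrt n)\|u\| .
\]
Hence $\|u\|=O_p(n^{-1/2})$. This bound and those below are uniform over $\hat\Theta_n$.

\emph{Step 3: the shifted challengers.} The first-order condition $\nabla L(\hat\theta_n+v)=-\lambda\nabla\psi(\hat\theta_n+v)$ gives
\[
v=\frac{\lambda}{\bar wn}\bigl(H_0^{-1}a+o_p(1)\bigr).
\]
We also have $\nabla L(\theta)=-n\bar w(H_0+o_p(1))u$. Since $\lambda=o(\sqrt n)$,
\[
L(\theta\mp v)-L(\theta)=\mp v^\top\nabla L(\theta)+O_p(\lambda^2/n)=\lambda\bigl\{\pm a^\top u+o_p(n^{-1/2})\bigr\}.
\]
On the other hand, \eqref{eq:Sbound} and $KG=o(\sqrt n)$ give
\[
S(\ell_{\theta\mp v}-\ell_\theta)\le\frac{\lambda}{\bar w\sqrt n}\bigl(r\sqrt{V_0}+o_p(1)\bigr).
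\]
Neither challenger beats $\theta$, so $|a^\top u|\le(r/\bar w)\sqrt{V_0/n}+o_p(n^{-1/2})$. The first claim follows because $\psi(\theta)-\hat\psi_n=a^\top u+o_p(n^{-1/2})$.

For the second claim, $\eps\to0$, so $r/\bar w\to\zeta$. The growth conditions hold because $d\log n/(\eps n)=\eps^7$ and $KG/\sqrt n=O(\eps\log(1/\eps))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
We use the standard peeling argument \citep[Section~3.2]{vw}. Let
\[
W(\theta)=|L(\theta)-L(\theta_0)+n\bar w\Ec(\theta)|+S(\ell_\theta-\ell_{\theta_0}).
\]
Bound the first term by symmetrization and the contraction principle, using $0\le w_i\le1$. Bound the second by Khintchine's inequality, $\|x\|_2\le\sqrt2\,\E|\sum_i\sigma_ix_i|$. For $t\ge1$ this gives
\[
\E\sup_{\Ec(\theta)\le te_n}W(\theta)\le\bigl(2+r\sqrt{2/\eps}\bigr)t^\gamma ne_n+2K\le C't^\gamma ne_n ,
\]
where $C'$ depends only on $\alpha$ and $\eps$.

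Let $Q=\sup_\theta\{W(\theta)-n\bar w\Ec(\theta)/2\}$. If $Q>tne_n$, then for some $j\ge0$ there is a $\theta$ with $\Ec(\theta)\le2^jte_n$ and $W(\theta)>\bar w2^jtne_n/4$. By Markov's inequality, this has probability at most $(4C'/\bar w)\sum_{j\ge0}(2^jt)^{\gamma-1}$, which tends to zero as $t\to\infty$. Hence $Q=O_p(ne_n)$.

Since $L(\hat\theta_n)\ge L(\theta_0)$, we have $n\bar w\Ec(\hat\theta_n)\le W(\hat\theta_n)$, and therefore $W(\hat\theta_n)\le2Q$. The margin is subadditive, so every $\theta\in\hat\Theta_n$ satisfies
\[
L(\theta_0)-L(\theta)\le L(\hat\theta_n)-L(\theta)\le S(\ell_\theta-\ell_{\theta_0})+W(\hat\theta_n).
\]
It follows that $n\bar w\Ec(\theta)\le W(\theta)+2Q\le n\bar w\Ec(\theta)/2+3Q$. Thus $\Ec(\theta)\le6Q/(n\bar w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moderate}}

\begin{proof}
Put $c_1=\eps/5$ and $c_2=\eps/12$. For $x=(z,u)$ and $x'\in\Omega$, define the cost
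\[
k(x,x')=\inf_h\bigl\{c_1h^2+c_2\,\rho((z,u+h),x')\bigr\},
\]
where $h$ ranges over $[-u,1-u]$ if $u<1$, and $h=0$ if $u=1$. For bounded $f$, let $Qf(x)=\inf_{x'}\{f(x')+k(x,x')\}$. All functions arising below are lower semianalytic, hence universally measurable \citep[Chapter~7]{bertsekas}. We claim that, for a single coordinate,
\begin{equation}\label{eq:tau}
\E e^{Qf}\;\E e^{-f}\le1 .
\end{equation}

Replacing $f$ by $\inf_{x'}\{f(x')+c_2\rho(\cdot,x')\}$ does not increase $f$ and leaves $Qf$ unchanged. So we may assume that $f$ is $c_2$-Lipschitz. After subtracting a constant, $f(z,0)=0$ for all $z$. Then $-c_2\le Qf\le f\le c_2$.

Fix $z$, suppress it from the notation, and let $m=\max_u|f(u)|=|f(u^*)|$. Fix $h\ge0$. For $u\in[0,u^*]$, let $\pi(u)=(u-h)_+$ if $f(u^*)\ge0$, and $\pi(u)=\min(u+h,u^*)$ otherwise. In the two cases respectively, $\int_0^{u^*}\{f(u)-f(\pi(u))\}du$ equals
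\[
\int_{u^*-h}^{u^*}f(u_+)\,du\qquad\text{and}\qquad hm+\int_0^hf(\min(u,u^*))\,du .
\]
By the Lipschitz bound, both are at least $hm-c_2h^2/2$. We have $Qf(u)\le f(\pi(u))+c_1h^2$ on $[0,u^*)$, and $Qf\le f$ elsewhere. Optimizing over $h$ therefore gives
\[
\int_0^1(f-Qf)\,du\ge\frac{m^2}{4c_1+2c_2}=\frac{30m^2}{29\eps}.
\]
Next, $e^{Qf}\le e^f-e^{-c_2}(f-Qf)$ and $e^f+e^{-f}\le2+m^2\cosh c_2$. Averaging over $U$, which has density $\eps$ on $(0,1)$, gives
\[
\E\bigl[e^{Qf}+e^{-f}\mid Z=z\bigr]\le2+m^2\bigl(\cosh c_2-\tfrac{30}{29}e^{-c_2}\bigr)\le2,
\]
because $c_2\le1/48$. Averaging over $z$ and using the arithmetic--geometric mean inequality proves \eqref{eq:tau}.

If \eqref{eq:tau} holds for each factor of a product measure, then it holds for the product with the sum of the costs \citep[Lemma~1]{maurey}. Let $k(D,A)=\inf_{D'\in A}\sum_ik(D_i,D_i')$. Taking $f=j1_{A^c}$ and letting $j\to\infty$ gives $\E e^{k(D,A)}\le1/\PP(D\in A)$. Put $t=\log(4/\alpha)$. By Markov's inequality, $k(D,A)<t$ with probability at least $1-\alpha/\{4\PP(D\in A)\}$.

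On that event, some $D'\in A$ is reached in two moves. The first shifts the marked $U_i$ by a vector of Euclidean norm at most $\sqrt{5t/\eps}$. The second has total $\rho$-length at most $12t/\eps$. Applying Cauchy--Schwarz to the first move and \eqref{eq:onepoint} to the second shows that $D'\in\Nc(D)$. The coverage statements follow as in the proofs of Theorems~\ref{thm:iso} and~\ref{thm:cover}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:necessary}}

\begin{proof}
(a) Let $Z_i\sim\mathrm{Uniform}[0,1]$, and let $\Theta$ consist of the finite subsets of $[0,1]$, identified with their indicators. Take
\[
\ell_\theta(z)=1\{z\in\theta\},\qquad\pen(\theta)=|\theta|/2,\qquad\psi(\theta)=\sum_{z\in\theta}(z-\tfrac12).
\]
With unit weights, $\hat\theta_n$ is the sample. So $\hat\psi_n=\sum_i(Z_i-\frac12)$, whose median is zero. If $\theta$ differs from $\hat\theta_n$ in $j$ elements, then $L(\hat\theta_n)-L(\theta)=j/2$. A survivor must therefore have $j/2\le r\sqrt{j/\eps}+K$. Hence $\CI$ lies within a fixed distance of $\hat\psi_n$. By the central limit theorem, $\PP(0\in\CI)\to0$.

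(b) We use a rare observation, in the manner of \citet{bs}. Let $Z_i\sim\mathrm{Bernoulli}(1/n)$, $\Theta=[0,1]$, $\ell_\theta(z)=-(z-\theta)^2$, $\pen=0$, and $\psi(\theta)=\theta$. Since $\PP(w_i>0)=1-\eps^2$, we have $\PP(\hat\psi_n=0)\to e^{-(1-\eps^2)}<1/2$. So every median is positive for large $n$.

With probability tending to $1/e$, all observations are zero and $\sum_iw_i>r\sqrt{n/\eps}$. On this event $\hat\theta_n=0$, and it beats every $\theta>0$, because $L(0)-L(\theta)=\theta^2\sum_iw_i$ while the margin is at most $r\theta^2\sqrt{n/\eps}$. Thus $\CI=\{0\}$.

(c) Let $\Zc=\{\pm1\}^d$, let $\Theta$ be the unit ball, and let $\ell_\theta(z)=-\|z-\theta\|^2/2$. Put $k=d-1$ and $h=1/(4\sqrt n)$. By the Gilbert--Varshamov bound, there are $N\ge e^{k/8}$ vectors $\xi_j\in\{\pm1\}^k$ at pairwise Hamming distance at least $k/4$. Let $P_j$ be the law of $n$ independent observations with independent coordinates and mean $\theta_j=(0,h\xi_j)$. The open balls of radius $s=h\sqrt k/2$ around the $\theta_j$ are disjoint.

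For signs $\sigma_j$ to be chosen, let
\[
\psi(\theta)=e_1^\top\theta+s^{-2}\sum_j\sigma_j\bigl(s^2-\|\theta-\theta_j\|^2\bigr)_+^2 ,
\]
where $e_1$ is the first coordinate vector. Its gradient is $8$-Lipschitz, $\nabla\psi(\theta_j)=e_1$, and $\psi(\theta_j)=\sigma_js^2$. Under $P_j$ we have $\theta_0=\theta_j$, $\|\theta_0\|\le1/4$, $\Ec(\theta)=\|\theta-\theta_0\|^2/2$, and $H=I$. Together with Hoeffding's lemma, these facts give (i)--(iii) with absolute constants, as well as $V_0=1$ and $G\le\sqrt d+1$.

The density of $P_j$ with respect to the uniform law has second moment $(1+h^2)^{nk}\le e^{k/16}$. For independent random signs, Cauchy--Schwarz gives
\[
\E_\sigma\Bigl\|\frac1N\sum_j\sigma_jP_j\Bigr\|_1\le\bigl(e^{k/16}/N\bigr)^{1/2}\le e^{-k/32}.
\]
Fix signs that achieve this bound. For any interval procedure $\mathcal J$, possibly randomized,
\[
\frac1N\sum_j\bigl\{P_j(\sigma_js^2\in\mathcal J)-P_j(-\sigma_js^2\in\mathcal J)\bigr\}
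=\frac1N\sum_j\sigma_j\bigl\{P_j(s^2\in\mathcal J)-P_j(-s^2\in\mathcal J)\bigr\}\le e^{-k/32}.
\]
Suppose that $P_j(\sigma_js^2\in\mathcal J)\ge1-\alpha$ for all $j$. Then, on average over $j$, the interval contains both $s^2$ and $-s^2$ with probability at least $1-2\alpha-e^{-k/32}$. The same bound therefore holds for some $j$. Finally, $2s^2=k/(32n)$.
\end{proof}

\end{document}
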